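\documentclass{llncs}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb}

\newcommand{\EXPTIME}{\textsc{exptime}}
\newcommand{\Tower}{\mathit{Tower}}
\newcommand{\push}{\mathit{push}}
\newcommand{\pop}{\mathit{pop}}
\newcommand{\Op}{\mathit{Op}}
\newcommand{\Write}{\mathit{write}}
\newcommand{\Read}{\mathit{read}}
\newcommand{\nonzero}{\mathit{nonzero}}
\newcommand{\lcm}{\operatorname{lcm}}

\title{A Two-Counter Proof of the Lower Bound for Games on Higher Order
Pushdown Automata}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle
\pagestyle{plain}

\begin{abstract}
We give a short, self-contained proof of the theorem of Cachat and
Walukiewicz that, for each fixed $k\geq 1$, reachability games on higher
order pushdown automata of level $k$ are $k$-\EXPTIME\ hard. It iterates a
single step: with one more level of store, two counters modulo $m$ simulate
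two counters modulo $\lcm(1,\dots,m)$. By the known upper bound, reachability
games, parity games and $\mu$-calculus model checking at level $k$ are then
$k$-\EXPTIME\ complete.
\end{abstract}

\section{Introduction}

A Higher Order Pushdown Automaton (HPDA) works on stacks nested to a fixed
depth, its level, and can duplicate the topmost stack of each depth. These
automata describe a rich family of infinite trees and graphs whose MSO theory
is decidable~\cite{KNU,Caucal}. Games of level 1 are \EXPTIME\
complete~\cite{Wal}. At level $k$, Cachat~\cite{Cachat} solved parity games in
$k$-\EXPTIME, and Cachat and Walukiewicz~\cite{CW} showed that this is optimal
already for reachability. Their lower bound is the subject of this paper.

The proofs we know of are of two kinds. Those of the first kind start from a
theorem of Engelfriet~\cite{Eng}, either on the word problem for alternating
HPDA~\cite[Section~3]{CW} or on emptiness at level $k+1$ (see~\cite{HO,BCH}).
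These reductions are short because the tower of exponentials is inside the
quoted theorem. Engelfriet obtains it by giving the automata a Turing work
tape and, extending~\cite{LLS}, trading one level of store for an exponential
in the length of the tape. The second kind is the direct proof
of~\cite[Sections~4 and~5]{CW}. There configurations of an alternating Turing
machine are written on the store and indexed by nested binary counters. At
each depth, tests are needed for the format of a counter, for its extreme
values, for equality and for successor.

We keep Engelfriet's plan of gaining one exponential per level, but replace
the work tape by two modular counters. Their values are never written on the
store. The store only logs increments and decrements, and the log is correct
by construction, so there is no format to check and nothing to compare. To
show that a counter is nonzero, a player names a small number $p$, and the log
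is summed modulo $p$. The point is that this sum can be computed with two
small counters, so the same step applies again. The induction starts from a
deterministic Turing machine, and the lower bound uses no theorem on
alternating machines or on HPDA.

Several ingredients are borrowed. Claims that the opponent may challenge by
popping the store are usual in this subject~\cite{CKS,LLS,Wal,CW}. Checking a
stack height modulo small numbers is a known device at
level~1~\cite{GL,FZ,CF}. The game that follows a deterministic computation
backwards is that of Chandra, Kozen and Stockmeyer~\cite{CKS}, and the
integral that bounds the least common multiple is classical
(see~\cite{Nair}). What we have not found in earlier work is the reduction
from two counters to two counters, Proposition~\ref{prop:step}.

Section~\ref{sec:def} fixes the notation for games and stores.
Section~\ref{sec:count} shows how one level of store shrinks the counters.
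Section~\ref{sec:TM} describes a Turing machine by a game with two large
counters and derives the theorem. Background on games can be found
in~\cite{GTW}.

\section{Definitions: Game, HPDS}\label{sec:def}

\subsection{Game}

A \emph{reachability game} is played on a directed graph with an initial
vertex and a target set $F$. Each vertex belongs to Player~0 or to Player~1,
and the owner of the current vertex selects the edge to follow. Player~0 wins
as soon as the play enters $F$. Before that, a player who has no move loses.
Infinite plays are won by Player~1. We say that Player~0 \emph{wins the game}
if she has a strategy with which she wins all plays.

\subsection{Higher Order Pushdown System}

We use the model of~\cite{KNU,CW}. A \emph{$0$-store} is a letter of a finite
alphabet $\Gamma$. For $k\geq1$, a \emph{$k$-store} is a nonempty sequence
$[s_1]\cdots[s_\ell]$ of $(k-1)$-stores, with its top on the right. The set
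$\Op_k$ contains the following operations:
\begin{itemize}
\item $\push_1^a$, for $a\in\Gamma$, appends $a$ to the topmost $1$-store;
\item $\push_j$, for $2\leq j\leq k$, duplicates the top element of the
  topmost $j$-store;
\item $\pop_j$, for $1\leq j\leq k$, deletes the top element of the topmost
  $j$-store;
\item $\mathit{skip}$ does nothing.
\end{itemize}
Our games never try to pop the only element of a store. Hence it makes no
difference whether empty stores are allowed, as they are in~\cite{CW}.

A \emph{higher order pushdown system} of level $k$, or \emph{$k$-HPDS}, has a
finite set $P$ of control states and a set
$\Delta\subseteq P\times\Gamma\times P\times\Op_k$ of rules. A rule
$(q,a,q',\theta)$ gives an edge from the configuration $(q,s)$ to
$(q',\theta(s))$ for every $k$-store $s$ with top letter $a$. A game on this
graph is specified by an initial configuration, an owner for each control
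state, and a set of target states.

Put $\Tower(0,n)=n$ and $\Tower(k+1,n)=2^{\Tower(k,n)}$. A language is in
$k$-\EXPTIME\ if a deterministic one-tape Turing machine decides it in time
$\Tower(k,g(n))$ for some polynomial $g$. Hardness refers to polynomial time
many-one reductions.

\section{Counters}\label{sec:count}

We add two modular counters $x$ and $y$ to the model, and show that one more
level of store allows the modulus to be exponentially smaller. At all levels
the store alphabet is
\[
  \Gamma=\{\ast,\ \#,\ x^+,\ x^-,\ y^+,\ y^-\}\ .
\]

\subsection{Programs with Two Counters}\label{sec:prog}

\begin{definition}\label{def:prog}
For $k\geq0$, a \emph{$k$-program} is a finite flowchart with an initial
instruction. Each instruction is one of the following:
\begin{itemize}
\item a \emph{choice}, where a specified player selects the next instruction
  from a list, and loses if the list is empty;
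\item an \emph{update} $c^+$ or $c^-$, which adds $1$ or $-1$ to a counter
  $c\in\{x,y\}$;
\item a \emph{zero test}, which branches on whether a specified counter is $0$;
\item if $k\geq1$, an operation of $\Op_k$ or a branch on the top letter.
\end{itemize}
Initially both counters are $0$ and the $k$-store contains the single letter
$\ast$. We require that the program never pops the only element of a store,
even if its zero tests are answered arbitrarily.
\end{definition}

For a $k$-program $G$ and $m\geq1$, let $G(m)$ be the game obtained by running
$G$ with counters modulo $m$. Infinite plays are lost by Player~0.

If $k\geq1$, then $G(m)$ is a reachability game on a $k$-HPDS. A control state
consists of an instruction and two residues modulo $m$. The instructions other
than choices are given to Player~0, and the targets are the empty choices of
Player~1. This HPDS can be written down in time polynomial in $m$ and the size
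of $G$. Thus our task is to make the modulus small.

\subsection{Keeping a Log}\label{sec:log}

A $(k+1)$-store can hold the store of a $k$-program together with a \emph{log},
that is, a word which is first written and later read backwards. We use two
abbreviations:
\[
\begin{array}{l@{\qquad}l@{\qquad}l}
 & \Write(a) & \Read\\[2pt] \hline
 k=0\rule{0pt}{11pt} & \push_1^a & \text{look at the top letter};\ \pop_1\\[2pt]
 k\geq1 & \push_1^a;\ \push_{k+1};\ \pop_1 & \pop_{k+1};\ \text{look at the top letter}
\end{array}
\]
Suppose that $a_0,\dots,a_\ell$ are written, starting from the initial store.
For $k=0$ the result is $\ast\, a_0\cdots a_\ell$. For $k\geq1$ we allow
operations of $\Op_k$ between the writes. Since $\Write(a)$ replaces the top
element $[s]$ by $[\push_1^a(s)][s]$, the result has the form
\[
  [\push_1^{a_0}(s_0)]\cdots[\push_1^{a_\ell}(s_\ell)]\,[s]\ ,
\]
where $s$ is the $k$-store produced by the other operations alone. So in both
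cases the writes are invisible to a $k$-program, and $\ell+1$ consecutive reads
return $a_\ell,\dots,a_0$ without emptying the store.

\subsection{Testing for Zero}

Let $\lambda(m)=\lcm(1,\dots,m)$. An integer is nonzero modulo $\lambda(m)$
exactly when it is nonzero modulo some $p\in\{1,\dots,m\}$. To count modulo $p$
we move the pair $(x,y)$ forwards or backwards along the cycle
\begin{equation}\label{eq:cycle}
  (0,p-1)\ \to\ (1,p-2)\ \to\ \cdots\ \to\ (p-1,0)\ \to\ (0,p-1)\ .
\end{equation}
For a counter name $c$ and $\sigma\in\{0,1\}$, the test $\nonzero(c,\sigma)$ is
the following piece of program. Its text does not depend on $m$.
\begin{enumerate}
\item Player~$\sigma$ executes $y^+$ as many times as desired, but loses at
  once if an increment results in $y=0$.
\item The log is then read, one letter at a time:
  \begin{itemize}
  \item on $c^+$: \ \textbf{if} $y\neq0$ \textbf{then} $(x^+;y^-)$
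    \textbf{else while} $x\neq0$ \textbf{do} $(x^-;y^+)$;
  \item on $c^-$: \ \textbf{if} $x\neq0$ \textbf{then} $(x^-;y^+)$
    \textbf{else while} $y\neq0$ \textbf{do} $(x^+;y^-)$;
  \item on $\#$: \ the play ends, and Player~$\sigma$ wins iff $x\neq0$;
  \item other letters are ignored.
  \end{itemize}
\end{enumerate}

\begin{lemma}\label{lem:test}
Let the log consist of $\#$ followed by updates, and let $S$ be the number of
letters $c^+$ in it minus the number of letters $c^-$. Run
$\nonzero(c,\sigma)$ with counters modulo $m$, from $x=y=0$. Then every play is
finite. Player~$\sigma$ can win if $S\not\equiv0\pmod{\lambda(m)}$, and loses
every play otherwise.
\end{lemma}

\begin{proof}
In step~1 the $m$-th increment loses. So this step amounts to selecting any
$p\in\{1,\dots,m\}$ and entering step~2 with $(x,y)=(0,p-1)$. From then on the
counters stay between $0$ and $p-1$, so the modulus $m$ has no effect. A letter
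$c^+$ moves $(x,y)$ one step forwards on the cycle~\eqref{eq:cycle}, and a
letter $c^-$ moves it one step backwards. When $\#$ is read we therefore have
$x=S\bmod p$. Thus Player~$\sigma$ wins iff the selected $p$ does not divide
$S$. Such a $p$ exists iff $\lambda(m)$ does not divide~$S$. \qed
\end{proof}

\subsection{From One Level to the Next}

Given a $k$-program $G$, we define a $(k+1)$-program $G'$. It executes
$\Write(\#)$ and then follows $G$, with two changes.
\begin{itemize}
\item Each update $a$ is replaced by $\Write(a)$.
\item At each zero test on a counter $c$, Player~0 announces ``zero'' or
  ``nonzero''. Player~1 may accept, and the play continues along the announced
  branch. Or he may object, and the play ends with $\nonzero(c,\sigma)$. Here
  Player~$\sigma$ is the one who maintains that $c$ is nonzero: $\sigma=1$
  after ``zero'', and $\sigma=0$ after ``nonzero''.
\end{itemize}
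Until an objection is made, $G'$ runs $G$ with some answers to the zero tests
and writes the log. After an objection it reads no further than $\#$. So $G'$
meets the requirement on pops in Definition~\ref{def:prog}.

\begin{proposition}\label{prop:step}
The program $G'$ is computable from $G$ in polynomial time. For every $m\geq1$,
Player~0 wins $G'(m)$ iff she wins $G(\lambda(m))$.
\end{proposition}

\begin{proof}
Each instruction of $G$ is replaced by a bounded number of instructions, which
gives the first assertion.

Call an announcement about $c$ \emph{true} if it says correctly whether the
logged updates of $c$ sum to $0$ modulo $\lambda(m)$. The plays of $G'(m)$ in
which all announcements are true and accepted correspond exactly to the plays
of $G(\lambda(m))$, and have the same winner. The counters of $G'$ are not
touched before an objection, so Lemma~\ref{lem:test} applies. It shows that
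Player~0 can win after an objection to a true announcement, and that Player~1
can win after an objection to a false one.

If Player~0 has a winning strategy in $G(\lambda(m))$, she therefore wins
$G'(m)$ by following it and making true announcements. Conversely, a winning
strategy of hers in $G'(m)$ never makes a false announcement, as Player~1 would
object and win. Its restriction to the plays without objection is a winning
strategy in $G(\lambda(m))$. \qed
\end{proof}

It remains to see that the $k$-th iterate $\lambda^k$ grows like a tower.

\begin{lemma}\label{lem:lcm}
For all $k\geq0$ and $r\geq2$ we have $\lambda^k(3r)\geq3\,\Tower(k,r)$.
\end{lemma}

\begin{proof}
Consider, as in~\cite{Nair},
\[
  I=\int_0^1u^r(1-u)^r\,du=\sum_{i=0}^r\binom ri\frac{(-1)^i}{r+i+1}\ .
\]
The integral shows that $0<I\leq4^{-r}$, and the sum shows that
$\lambda(2r+1)\,I$ is an integer. Hence
$\lambda(3r)\geq\lambda(2r+1)\geq4^r\geq3\cdot2^r$. As $\lambda$ is
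nondecreasing, the lemma follows by induction on $k$. \qed
\end{proof}

\section{Encoding Turing Machines}\label{sec:TM}

With large counters a Turing machine can be encoded without any store: one
counter holds a time and the other a position on the tape.

Let $M$ be a deterministic one-tape machine, started in state $q_0$ on a tape
filled with blanks $\sqcup$. We regard a halting configuration as repeating
forever. The \emph{content} of a cell is its tape symbol, paired with the
current state if the head is on this cell. Run $M$ on a circular tape of
$m\geq3$ cells, and let $C_t(i)$ be the content of cell
$i\in\mathbb Z/m\mathbb Z$ at time $t$. Then $C_0(0)=(q_0,\sqcup)$,
$C_0(i)=\sqcup$ for $i\neq0$, and
\[
  C_{t+1}(i)=f\bigl(C_t(i-1),\,C_t(i),\,C_t(i+1)\bigr)\ ,
\]
where the table $f$ is read off the transitions of $M$ and does not depend
on~$m$.

The following $0$-program $G_M$ is the game of~\cite{CKS}. It remembers a cell
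content $a$ in its flowchart, and Player~0 defends the claim $C_x(y)=a$.
\begin{enumerate}
\item Player~0 increments $x$ and $y$ as she likes, and chooses a content $a$
  that includes the accepting state.
\item While $x\neq0$, the following round is played. Player~0 chooses contents
  $a_{-1},a_0,a_1$ with $f(a_{-1},a_0,a_1)=a$. Player~1 chooses
  $e\in\{-1,0,1\}$. Then $x$, $y$, $a$ become $x-1$, $y+e$, $a_e$.
\item Player~0 wins iff $a=C_0(y)$. This takes one zero test on $y$.
\end{enumerate}

\begin{lemma}\label{lem:TM}
The program $G_M$ is computable from $M$ in polynomial time. If $M$ halts
within $T\geq1$ steps and $m\geq3T$, then Player~0 wins $G_M(m)$ iff $M$
accepts.
\end{lemma}

\begin{proof}
The flowchart needs a bounded number of instructions for each triple of
contents, which gives the first assertion.

We show by induction on $t\in\{0,\dots,m-1\}$ that Player~0 wins from step~2
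with $x=t$, $y=i$ and content $a$ iff $C_t(i)=a$. For $t=0$ this is step~3. Let
$t>0$. If $C_t(i)=a$, she wins by choosing $a_e=C_{t-1}(i+e)$ for each $e$. If
$C_t(i)\neq a$, every triple available to her has an entry
$a_e\neq C_{t-1}(i+e)$, and Player~1 wins by choosing this~$e$.

Staying in step~1 forever loses for Player~0. So she wins $G_M(m)$ iff the
accepting state occurs in some $C_t(i)$ with $t<m$. Finally, $M$ halts at a
time less than $m$ and visits at most $T+1\leq m$ consecutive cells, so making
the tape circular does not affect its computation. \qed
\end{proof}

We can now assemble the reduction.

\begin{theorem}\label{thm:hard}
For every fixed $k\geq1$, deciding the winner of a reachability game on a
$k$-HPDS is $k$-\EXPTIME\ hard, even with a store alphabet of six letters.
\end{theorem}

\begin{proof}
Fix a language $L$ in $k$-\EXPTIME. Given a word $w$, let $M$ be the machine
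that writes $w$ on the blank tape and then runs the decision procedure for $L$.
It halts within $T=\Tower(k,r)$ steps, where $r\geq2$ is given by a fixed
polynomial in $|w|$. Put $G_0=G_M$ and $G_{j+1}=G_j'$ for $j<k$. By
Proposition~\ref{prop:step}, Player~0 wins all or none of the games
\[
  G_k(3r),\quad G_{k-1}(\lambda(3r)),\quad\dots,\quad G_0(\lambda^k(3r))\ .
\]
Lemma~\ref{lem:lcm} gives $\lambda^k(3r)\geq3T$, so by Lemma~\ref{lem:TM} she
wins the last one iff $w\in L$. The reduction outputs the first one. As $k$ is
fixed, $G_k$ is computed in polynomial time. By Section~\ref{sec:prog}, so is
the presentation of $G_k(3r)$ as a reachability game on a $k$-HPDS over
$\Gamma$. \qed
\end{proof}

For the matching upper bound we quote, as~\cite{CW} does, the result
of~\cite{Cachat}: for each fixed $k\geq1$, the winner of a parity game on a
$k$-HPDS can be determined in $k$-\EXPTIME. A reachability game becomes a
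parity game when the target states are made absorbing with an even priority and
all other states get an odd priority. Model checking the $\mu$-calculus reduces
to parity games by the usual product with the formula~\cite{GTW}. Conversely,
if $P_0$ and $P_1$ denote the states of the two players, then Player~0 wins a
reachability game iff the initial configuration satisfies
$\mu X.\,F\vee(P_0\wedge\Diamond X)\vee(P_1\wedge\Box X)$. Hence:

\begin{corollary}
For every fixed $k\geq1$, the following problems on $k$-HPDS are
$k$-\EXPTIME\ complete: solving reachability games, solving parity games, and
$\mu$-calculus model checking.
\end{corollary}

\section{Conclusion}

The lower bound needs little of the power of higher order stores. In each play
of our game, each level holds one log, which is written once and read back at
most once. The first log records a backward walk through the computation of a
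deterministic machine. Each further log records the counting done while the
previous one is read. The tower of exponentials comes entirely from the growth
of $\lcm(1,\dots,m)$.

\end{document}
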